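\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\sm}{\mathsf{softmax}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\fmax}{\bar f_{\max}}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\vlambda}{\bm{\lambda}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\veps}{\bm{\epsilon}}
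\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\Zbar}{\bar{\bm{Z}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}

\title{In-Context Learning with Representations:\\ A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Yang, Huang, Liang and Chi (2024) proved that gradient descent trains a one-layer multi-head softmax transformer to a global minimum, at a linear rate, on in-context regression tasks with an unknown representation. Their proof verifies smoothness of the loss and a Polyak--\L ojasiewicz inequality along the trajectory. We give a short, self-contained proof that needs no smoothness constant. Since the model is linear in its output weights, the squared norm of these weights is bounded by a sum of past residual norms, however ill-conditioned the attention features are. With this bound, the theorem follows from three one-step estimates and an induction on its own conclusion. The argument covers all the learning rates of the original theorem and doubles the exponent in its rate. It also recovers the guarantee that the trained model performs ridge regression, with half as many training steps.
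\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A transformer performs in-context learning (ICL) when it infers a task from labeled examples in its prompt, with its parameters held fixed. Regression problems are a standard test of this ability \citep{garg2022}, and a basic theoretical question is whether gradient descent (GD) finds parameters that solve them.

\citet{yang2024} answered this question for a one-layer transformer with multi-head softmax attention. In their model, each task is a random linear combination of fixed nonlinear features, and the prompt reveals noisy labels for only part of a dictionary. Their main theorem states that GD drives the population loss to its infimum at an explicit linear rate. They deduce that the trained model labels the rest of the dictionary by ridge regression.

The original proof rests on nine lemmas and a descent lemma from \citet{nguyen2020}. It rescales the parameters, differentiates the loss in the attention matrices, and estimates the Lipschitz constant of the full gradient. It then propagates a parameter bound, an eigenvalue bound and the decay of the loss together. The smoothness estimate is the longest step, and it produces a complicated restriction on the step size. This leads to the question studied here:
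\begin{center}
\textit{Is there a direct proof of the convergence theorem that keeps its learning rates and its rate?}
\end{center}

\subsection{Our contributions}

We give such a proof. The excess loss is a multiple of $\norm{\vr}^2$, where $\vr=\mM\vw-\vc$, the vector $\vw$ holds the output weights, and the matrix $\mM$ depends on the attention parameters. The main observation is that a gradient step on $\vw$, with normalized step size $\eta$, obeys
\begin{equation}\label{eq:idea}
\norm{\vw_{t+1}}^2\le \norm{\vw_t}^2+2\eta\norm{\vc}\norm{\vr_t}.
\end{equation}
The matrix $\mM$ does not appear in this inequality. A geometrically decaying residual therefore keeps the weights small, small weights keep $\mM$ nearly fixed, and a nearly fixed $\mM$ contracts the residual once more.

\begin{itemize}
\item We prove the convergence theorem of \citet[Theorem~1]{yang2024} by this argument (Appendix~\ref{app:train}). It uses two elementary lemmas, both proved here, and no outside result. The only facts needed about the softmax are that it is smooth, returns probability vectors and is Lipschitz. We never estimate how the gradient of the loss varies.

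\item The statement we obtain is stronger than the original (Theorem~\ref{thm:train} and Proposition~\ref{prop:rates}). The learning rates need only satisfy two short inequalities, both implied by the original conditions, and the exponent $t$ in the rate becomes $2t$.

\item We deduce the inference guarantee of \citet[Theorem~2]{yang2024} with half the number of iterations (Theorem~\ref{thm:inference}).
\end{itemize}

Table~\ref{tb:comparison} compares the two proofs. We know of no other proof of this theorem. The closest general methods are discussed next.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
 & \citet{yang2024} & This paper\\
\midrule
Supporting lemmas & 9, and a cited descent lemma & 2\\
Explicit gradient in the attention matrices & needed & not needed\\
Lipschitz constant of the gradient & needed & not needed\\
Induction hypothesis & weights, eigenvalues and loss & loss\\
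Exponent in the rate & $t$ & $2t$\\
\bottomrule
\end{tabular}
\caption{The two proofs of training time convergence. Bounds on the weights and the eigenvalues also occur in our proof, where each follows from the decay of the loss by summing one inequality.}
\label{tb:comparison}
\end{table}

\subsection{Related work}\label{sec:related}

\paragraph{Training dynamics of transformers.}
\citet{guo2023} constructed transformers that perform ICL on top of a fixed representation. Training dynamics for in-context linear regression were analyzed by \citet{zhang2024} for linear attention, and by \citet{huang2023} and \citet{chen2024} for softmax attention. Outside ICL, \citet{wu2023} and \citet{song2024} proved linear convergence for shallow transformers whose features have full rank at initialization, and \citet{goel2026} treated multilayer attention with a preconditioned method. The model studied here, both theorems in their original form, and the reduction to least squares (Lemma~\ref{lm:ls}) are due to \citet{yang2024}.

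\paragraph{Convergence near the initialization.}
Proving decay of the residual by induction, while a Gram matrix stays close to its initial value, is the scheme of \citet{du2019}. The closest precedent for our argument is the proof of \citet{nguyen2021} for deep ReLU networks. It avoids smoothness by splitting each step into a change of the last layer and a change of the features, and our identity~\eqref{eq:step_r} is that splitting. Like \citet{yang2024}, Nguyen bounds the weights by adding up the lengths of the steps. Combined with the splitting, that bound leads to a condition on the learning rates that the original theorem does not imply (Section~\ref{sec:interpretation}). \citet{oymak2019} obtain a bound on the weights of the order we need. They use a potential function, and they assume control of the variation of the whole Jacobian on a ball. Inequality~\eqref{eq:idea} replaces both.

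\paragraph{Expanding the squared norm.}
The computation behind~\eqref{eq:idea} is classical. It goes back to the analysis of the perceptron \citep{novikoff1962}, and \citet{ji2020} used a version of it, together with homogeneity, for shallow ReLU networks under the logistic loss. Our contribution is to see that, combined with Nguyen's splitting, it gives the full theorem of \citet{yang2024} in a few lines.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. An unmarked $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. For $\vx\in\R^N$, the vector $\sm(\vx)$ has entries $e^{x_i}/\sum_j e^{x_j}$.

\section{Problem Setup}\label{sec:setup}

The setting is that of \citet{yang2024}.

\paragraph{In-context learning with representation.}
Fix unit vectors $\vv_1,\dots,\vv_K\in\R^d$, called tokens, a map $f:\R^d\to\R^m$, and a noise level $\tau>0$. A task is a random vector $\vlambda\in\R^m$, and it produces the labels
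\begin{equation}\label{eq:labels}
y_k=\vlambda^\top\big(f(\vv_k)+\veps_k\big),\qquad k\in[K],
\end{equation}
where the $\veps_k\sim\mathcal N(\vzero,\tau\mI_m)$ are independent of each other and of $\vlambda$. For a fixed $N\le K$, the prompt consists of $\mV=(\vv_1,\dots,\vv_N)\in\R^{d\times N}$ and $\vy=(y_1,\dots,y_N)^\top$.

\paragraph{Transformer architecture.}
Head $h\in[H]$ has an attention matrix $\mQ_h\in\R^{d\times d}$ and output weights $w_{h,1},\dots,w_{h,K}\in\R$. The transformer predicts the $k$-th label as
\begin{equation}\label{eq:predict}
\widehat y_k=\Big\langle \vy,\ \sum_{h=1}^H w_{h,k}\,\sm(\mV^\top\mQ_h\vv_k)\Big\rangle .
\end{equation}
We put $\mQ=(\mQ_1,\dots,\mQ_H)\in\R^{d\times Hd}$ and $\vw_{:,k}=(w_{1,k},\dots,w_{H,k})^\top$. The vector $\vw\in\R^{HK}$ stacks $\vw_{:,1},\dots,\vw_{:,K}$, and $\vtheta=(\mQ,\vw)$.

\paragraph{Training via GD.}
The objective is the population loss
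\begin{equation}\label{eq:loss}
\LL(\vtheta)=\frac1{2K}\sum_{k=1}^K\E\,(\widehat y_k-y_k)^2 .
\end{equation}
With learning rates $\eta_Q,\eta_w>0$, the iterates are
\begin{equation}\label{eq:gd}
\mQ^{(t+1)}=\mQ^{(t)}-\eta_Q\nabla_{\mQ}\LL(\vtheta^{(t)}),\qquad
\vw^{(t+1)}=\vw^{(t)}-\eta_w\nabla_{\vw}\LL(\vtheta^{(t)}).
\end{equation}

\paragraph{Inference time.}
After $T$ steps the parameters are frozen. The model then receives a prompt generated by~\eqref{eq:labels} from a fixed $\vlambda$, which need not resemble the training tasks.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Training time convergence}\label{sec:train}

We bound the gap $\Delta^{(t)}=\LL(\vtheta^{(t)})-\inf_{\vtheta}\LL(\vtheta)$.

\paragraph{Key assumptions.}
The two assumptions are those of the original theorem.

\begin{asmp}[Task distribution]\label{asmp:task}
During training, the entries of $\vlambda$ are independent, with mean $0$ and variance $1$.
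\end{asmp}

Let $\mZ=(f(\vv_1),\dots,f(\vv_N))\in\R^{m\times N}$ and $\Zbar=(\mZ^\top\mZ+m\tau\mI_N)^{1/2}$, and let $\fmax$ be the largest Euclidean norm of a column of $\Zbar$. For $k\in[K]$, define the $N\times H$ matrices
\begin{equation}\label{eq:CB}
\mC_k(\mQ)=\big(\sm(\mV^\top\mQ_1\vv_k),\dots,\sm(\mV^\top\mQ_H\vv_k)\big),\qquad
\mB_k(\mQ)=\Zbar\,\mC_k(\mQ).
\end{equation}

\begin{asmp}[Initialization]\label{asmp:init}
Every $\mB_k(\mQ^{(0)})$ has full row rank. Equivalently,
\[
\zeta_0\coloneqq\min_{k\in[K]}\lambda_{\min}\big(\mB_k(\mQ^{(0)})\,\mB_k(\mQ^{(0)})^\top\big)>0 .
\]
\end{asmp}

\citet[Proposition~1]{yang2024} show that a Gaussian $\mQ^{(0)}$ satisfies Assumption~\ref{asmp:init} almost surely if $H\ge N$ and some row of $\mV$ has distinct entries. We do not use this fact.

\paragraph{Choice of learning rates.}
We require only
\begin{equation}\label{eq:rates}
\eta_w\le\frac{K}{H\fmax^2}
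\qquad\text{and}\qquad
\frac{\eta_w}{\eta_Q}\ge\frac{48K\fmax^2\,\Delta^{(0)}}{\zeta_0^2}.
\end{equation}
The original theorem takes
\begin{equation}\label{eq:old_rates}
\eta_w=\gamma^2\eta_Q,\qquad \eta_Q\le\frac1L,\qquad
\gamma\ge\zeta_0^{-5/4}\left(\frac{128\sqrt2}{\sqrt2-1}\,\|\Zbar\|^2\sqrt H\,\fmax K^{3/2}\Delta^{(0)}\right)^{1/2},
\end{equation}
where, with $\widehat{\mZ}=(f(\vv_1),\dots,f(\vv_K))$,
\begin{align}
L^2={}&\left(8\sqrt2H\sqrt K\frac{\|\Zbar\|^2}{\zeta_0}\sqrt{\Delta^{(0)}}+1+\frac{\|\mZ^\top\widehat{\mZ}\|}{m\tau}\right)^2\|\Zbar\|^4\left(\frac{8\gamma^2}{K}+\frac{4096}{\gamma\zeta_0^2}K^2N\Delta^{(0)}\right)\notag\\
&+2H^2\|\Zbar\|^4\left(\frac{\gamma^4}{K^2}+\frac{16384}{\gamma\zeta_0^4}K^3\|\Zbar\|^2\big(\Delta^{(0)}\big)^2\right).\label{eq:L}
\end{align}

\begin{prop}[The original learning rates are covered]\label{prop:rates}
Under Assumption~\ref{asmp:init}, learning rates that satisfy~\eqref{eq:old_rates} also satisfy~\eqref{eq:rates}.
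\end{prop}
\begin{proof}
See Appendix~\ref{app:rates}.
\end{proof}

\paragraph{Theoretical guarantee.}
The main result is the following.

\begin{thm}[Training time convergence]\label{thm:train}
Let Assumptions~\ref{asmp:task} and~\ref{asmp:init} hold, let $\vw^{(0)}=\vzero$, and let the learning rates satisfy~\eqref{eq:rates}. Then $q\coloneqq1-\frac{\eta_w\zeta_0}{2K}$ lies in $[\frac12,1)$, and
\begin{equation}\label{eq:rate}
\Delta^{(t)}\le q^{2t}\,\Delta^{(0)}\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

Theorem~1 of \citet{yang2024} asserts that $\Delta^{(t)}\le q^{t}\Delta^{(0)}$ under the same assumptions and initialization, with the learning rates~\eqref{eq:old_rates}. It follows from Theorem~\ref{thm:train} and Proposition~\ref{prop:rates}, since $q^{2t}\le q^t$.

\subsection{Inference time performance}\label{sec:inference}

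Given a prompt, define the ridge estimate
\begin{equation}\label{eq:ridge}
\widehat{\vlambda}=\argmin_{\vu\in\R^m}\Big\{\norm{\vy-\mZ^\top\vu}^2+m\tau\norm{\vu}^2\Big\}.
\end{equation}
Let $\widehat{\vy}^\star\in\R^K$ have entries $\widehat y^\star_k=y_k$ for $k\le N$ and $\widehat y^\star_k=\widehat{\vlambda}^\top f(\vv_k)$ for $k>N$.

\begin{thm}[Inference time performance]\label{thm:inference}
In the setting of Theorem~\ref{thm:train}, let $\varepsilon,\Lambda>0$ and $\delta\in(0,1)$, and put
\[
Y=\Lambda\left(\norm{\mZ}+\sqrt\tau\,\Big(N+2\sqrt{N\log(1/\delta)}+2\log(1/\delta)\Big)^{1/2}\right).
\]
Suppose that the number of training steps satisfies
\begin{equation}\label{eq:T}
T\ge\frac{\log\big(Y^2\Delta^{(0)}/(m\tau\varepsilon)\big)}{2\log(1/q)} .
\end{equation}
Then, for each task with $\norm{\vlambda}\le\Lambda$, the prediction $\widehat{\vy}=(\widehat y_1,\dots,\widehat y_K)^\top$ satisfies $\frac1{2K}\norm{\widehat{\vy}-\widehat{\vy}^\star}^2\le\varepsilon$ with probability at least $1-\delta$ over the noise in the prompt.
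\end{thm}
\begin{proof}
See Appendix~\ref{app:inference}.
\end{proof}

The threshold in~\eqref{eq:T} is half of the one in \citet[Theorem~2]{yang2024}.

\subsection{Further interpretation}\label{sec:interpretation}

The remarks in this section are not used in the proofs.

\paragraph{Why expand the squared norm?}
Inequality~\eqref{eq:idea} bounds the weights by $\rho=2\norm{\vc}/\sqrt{\zeta_0}$. Adding up the lengths of the steps, as in \citet{nguyen2021}, would give the larger bound $\rho\,(H\fmax^2/\zeta_0)^{1/2}$. The induction would then require $\eta_w/\eta_Q\ge48KH\fmax^4\Delta^{(0)}/\zeta_0^3$. This grows like $\zeta_0^{-3}$ as $\zeta_0\to0$, whereas~\eqref{eq:old_rates} provides only $\zeta_0^{-5/2}$. The expansion of the squared norm is thus what allows the short argument to reach the whole range of the original theorem.

\paragraph{The roles of the attention matrices and of the heads.}
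The proof uses the size of the update of $\mQ$ and never its direction. As in the original analysis, the attention features stay close to their initial values, so the result belongs to the lazy regime of \citet{chizat2019}. Adding a head cannot decrease $\zeta_0$ and does not change $\Delta^{(0)}$. Hence the ratio of learning rates required by~\eqref{eq:rates} does not grow when heads are added. The largest admissible $\eta_w$ gives $q=1-\zeta_0/(2H\fmax^2)$.

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \citet{yang2024} follows from two properties of their model: it is linear in the output weights, and its features are bounded and Lipschitz in the attention matrices. The first property bounds the weights by the past residuals, and the second makes the motion of the features a small perturbation of linear least squares. The proof needs no smoothness constant, and it gives a faster rate under weaker conditions. It still requires the attention matrices to be trained slowly relative to the output weights, and it does not address the regime in which they move far.

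\begin{thebibliography}{99}

\bibitem[Chen et~al.(2024)]{chen2024}
S.~Chen, H.~Sheen, T.~Wang, and Z.~Yang.
Training dynamics of multi-head softmax attention for in-context learning: Emergence, convergence, and optimality.
arXiv:2402.19442, 2024.

\bibitem[Chizat et~al.(2019)]{chizat2019}
L.~Chizat, E.~Oyallon, and F.~Bach.
On lazy training in differentiable programming.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Du et~al.(2019)]{du2019}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks.
In \emph{International Conference on Learning Representations}, 2019.

\bibitem[Edelman et~al.(2022)]{edelman2022}
B.~L. Edelman, S.~Goel, S.~Kakade, and C.~Zhang.
Inductive biases and variable creation in self-attention mechanisms.
In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Garg et~al.(2022)]{garg2022}
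S.~Garg, D.~Tsipras, P.~Liang, and G.~Valiant.
What can transformers learn in-context? A case study of simple function classes.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Goel et~al.(2026)]{goel2026}
G.~Goel, M.~Soltanolkotabi, and P.~Bartlett.
Training dynamics of softmax self-attention: Fast global convergence via preconditioning.
arXiv:2603.01514, 2026.

\bibitem[Guo et~al.(2023)]{guo2023}
T.~Guo, W.~Hu, S.~Mei, H.~Wang, C.~Xiong, S.~Savarese, and Y.~Bai.
How do transformers learn in-context beyond simple functions? A case study on learning with representations.
arXiv:2310.10616, 2023.

\bibitem[Huang et~al.(2023)]{huang2023}
Y.~Huang, Y.~Cheng, and Y.~Liang.
In-context convergence of transformers.
arXiv:2310.05249, 2023.

\bibitem[Ji and Telgarsky(2020)]{ji2020}
Z.~Ji and M.~Telgarsky.
Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks.
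In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem[Nguyen(2021)]{nguyen2021}
Q.~Nguyen.
On the proof of global convergence of gradient descent for deep ReLU networks with linear widths.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2101.09612.

\bibitem[Nguyen and Mondelli(2020)]{nguyen2020}
Q.~Nguyen and M.~Mondelli.
Global convergence of deep networks with one wide layer followed by pyramidal topology.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, pages 615--622, 1962.

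\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi.
Overparameterized nonlinear learning: Gradient descent takes the shortest path?
In \emph{International Conference on Machine Learning}, 2019. arXiv:1812.10004.

\bibitem[Song et~al.(2024)]{song2024}
B.~Song, B.~Han, S.~Zhang, J.~Ding, and M.~Hong.
Unraveling the gradient descent dynamics of transformers.
arXiv:2411.07538, 2024.

\bibitem[Wu et~al.(2023)]{wu2023}
Y.~Wu, F.~Liu, G.~G. Chrysos, and V.~Cevher.
On the convergence of encoder-only shallow transformers.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.01575.

\bibitem[Yang et~al.(2024)]{yang2024}
T.~Yang, Y.~Huang, Y.~Liang, and Y.~Chi.
In-context learning with representations: Contextual generalization of trained transformers.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2408.10147. Statement numbers refer to the arXiv version.

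\bibitem[Zhang et~al.(2024)]{zhang2024}
R.~Zhang, S.~Frei, and P.~L. Bartlett.
Trained transformers learn linear models in-context.
\emph{Journal of Machine Learning Research}, 25, 2024.

\end{thebibliography}

\appendix

\section{Proof Preparation}\label{app:prep}

\subsection{Summary of key notation}

With expectations taken under the training distribution, define
\[
\va_k=\Zbar^{-2}\,\E[y_k\vy]\in\R^N,\qquad
\vc=\begin{pmatrix}\Zbar\va_1\\ \vdots\\ \Zbar\va_K\end{pmatrix},\qquad
\mM(\mQ)=\diag\big(\mB_1(\mQ),\dots,\mB_K(\mQ)\big)\in\R^{NK\times HK}.
\]
The smallest eigenvalue of $\mM(\mQ^{(0)})\mM(\mQ^{(0)})^\top$ is $\zeta_0$.

\subsection{Auxiliary lemmas}

The first lemma is the orthogonality principle of linear prediction. It corresponds to Lemma~5 of \citet{yang2024}.

\begin{lm}[Least-squares form]\label{lm:ls}
Under Assumptions~\ref{asmp:task} and~\ref{asmp:init}, for every $\vtheta=(\mQ,\vw)$,
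\[
\LL(\vtheta)-\inf\LL=\frac1{2K}\norm{\mM(\mQ)\vw-\vc}^2 .
\]
\end{lm}
\begin{proof}
See Appendix~\ref{app:ls}.
\end{proof}

The second lemma rests on a standard Lipschitz bound for the softmax; compare \citet[Corollary~A.7]{edelman2022}.

\begin{lm}[Bounded and Lipschitz features]\label{lm:lip}
For all $\mQ$ and $\mQ'$,
\[
\norm{\mM(\mQ)}^2\le H\fmax^2,\qquad \norm{\mM(\mQ)-\mM(\mQ')}\le\fmax\norm{\mQ-\mQ'}_F .
\]
In particular, $\zeta_0\le H\fmax^2$.
\end{lm}
\begin{proof}
See Appendix~\ref{app:lip}.
\end{proof}

\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

Write $\mM_t=\mM(\mQ^{(t)})$, $\vw_t=\vw^{(t)}$ and $\vr_t=\mM_t\vw_t-\vc$. By Lemma~\ref{lm:ls}, $\Delta^{(t)}=\norm{\vr_t}^2/(2K)$, and $\vr_0=-\vc$ because $\vw_0=\vzero$. So we must show that $\norm{\vr_t}\le q^t\norm{\vc}$. Set
\[
\eta=\frac{\eta_w}{K},\qquad \kappa=\frac{\eta_Q}{\eta_w}\fmax^2,\qquad \rho=\frac{2\norm{\vc}}{\sqrt{\zeta_0}} .
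\]
By Lemma~\ref{lm:lip} and the identity $\rho^2=8K\Delta^{(0)}/\zeta_0$, the two conditions in~\eqref{eq:rates} give
\begin{equation}\label{eq:small}
\eta\norm{\mM_t}^2\le1\quad\text{for all }t,\qquad\qquad \kappa\rho^2\le\zeta_0/6 .
\end{equation}
Also $0<\eta\zeta_0\le1$, so $q=1-\eta\zeta_0/2$ lies in $[\frac12,1)$.

\paragraph{Step 1: three one-step estimates.}
The update of the weights is $\vw_{t+1}=\vw_t-\eta\mM_t^\top\vr_t$. Since $\mM_t\vw_t=\vr_t+\vc$ and $\eta\|\mM_t^\top\vr_t\|^2\le\norm{\vr_t}^2$,
\begin{equation}\label{eq:step_w}
\norm{\vw_{t+1}}^2=\norm{\vw_t}^2-2\eta\inner{\vr_t+\vc}{\vr_t}+\eta^2\|\mM_t^\top\vr_t\|^2
\le\norm{\vw_t}^2+2\eta\norm{\vc}\norm{\vr_t}.
\end{equation}
By Lemma~\ref{lm:lip}, the smooth map $\mQ\mapsto\mM(\mQ)\vw_t$ is $\fmax\norm{\vw_t}$-Lipschitz. The chain rule then gives $\|\nabla_{\mQ}\LL(\vtheta^{(t)})\|_F\le\fmax\norm{\vw_t}\norm{\vr_t}/K$, and so
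\begin{equation}\label{eq:step_M}
\norm{\mM_{t+1}-\mM_t}\le\fmax\,\eta_Q\,\|\nabla_{\mQ}\LL(\vtheta^{(t)})\|_F\le\eta\kappa\norm{\vw_t}\norm{\vr_t}.
\end{equation}
Finally, adding and subtracting $\mM_t\vw_{t+1}$ gives
\begin{equation}\label{eq:step_r}
\vr_{t+1}=(\mI-\eta\mM_t\mM_t^\top)\vr_t+(\mM_{t+1}-\mM_t)\vw_{t+1}.
\end{equation}

\paragraph{Step 2: induction.}
The bound $\norm{\vr_s}\le q^s\norm{\vc}$ holds for $s=0$. Suppose that it holds for all $s\le t$. Then
\[
\eta\sum_{s=0}^t\norm{\vr_s}\le\frac{\eta\norm{\vc}}{1-q}=\frac{2\norm{\vc}}{\zeta_0}=\frac{\rho}{\sqrt{\zeta_0}} .
\]
Summing~\eqref{eq:step_w} gives $\norm{\vw_s}^2\le4\norm{\vc}^2/\zeta_0=\rho^2$ for all $s\le t+1$. Summing~\eqref{eq:step_M} then gives $\norm{\mM_t-\mM_0}\le\kappa\rho^2/\sqrt{\zeta_0}\le\sqrt{\zeta_0}/6$. Hence $\|\mM_t^\top\vx\|\ge\frac56\sqrt{\zeta_0}\norm{\vx}$ for every $\vx$, and by~\eqref{eq:small} the eigenvalues of $\eta\mM_t\mM_t^\top$ lie in $[\frac{25}{36}\eta\zeta_0,\,1]$. Now \eqref{eq:step_r}, \eqref{eq:step_M} and~\eqref{eq:small} yield
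\[
\norm{\vr_{t+1}}\le\Big(1-\frac{25}{36}\eta\zeta_0+\eta\kappa\rho^2\Big)\norm{\vr_t}
\le\Big(1-\frac{19}{36}\eta\zeta_0\Big)\norm{\vr_t}\le q\norm{\vr_t}.
\]
This completes the induction.\qed

\section{Proof of Theorem~\ref{thm:inference}}\label{app:inference}

We first check that $\widehat y_k^\star=\inner{\va_k}{\vy}$ for every $\vy\in\R^N$, using the second moments~\eqref{eq:moments} below. For $k\le N$, the vector $\E[y_k\vy]$ is the $k$-th column of $\Zbar^2$, so $\va_k$ is the $k$-th standard basis vector and $\inner{\va_k}{\vy}=y_k$. For $k>N$, we have $\va_k=\Zbar^{-2}\mZ^\top f(\vv_k)$. Since $(\mZ\mZ^\top+m\tau\mI_m)\mZ=\mZ\Zbar^2$, the vector $\mZ\Zbar^{-2}\vy$ solves the normal equations of~\eqref{eq:ridge} and therefore equals $\widehat{\vlambda}$. Thus $\inner{\va_k}{\vy}=\widehat{\vlambda}^\top f(\vv_k)$.

It follows that $\widehat y_k-\widehat y_k^\star$ is the inner product of $\Zbar^{-1}\vy$ with the $k$-th block of $\vr_T$. By the Cauchy--Schwarz inequality, the bound $\Zbar^2\succeq m\tau\mI_N$ and Theorem~\ref{thm:train},
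\begin{equation}\label{eq:inference_bound}
\frac1{2K}\norm{\widehat{\vy}-\widehat{\vy}^\star}^2\le\Delta^{(T)}\,\|\Zbar^{-1}\vy\|^2\le\frac{q^{2T}\Delta^{(0)}\norm{\vy}^2}{m\tau}.
\end{equation}
For a fixed task, $\vy$ is distributed as $\mZ^\top\vlambda+\sqrt\tau\norm{\vlambda}\vg$ with $\vg\sim\mathcal N(\vzero,\mI_N)$. By \citet[Lemma~1]{laurent2000},
\[
\mathbb P\big(\norm{\vg}^2\ge N+2\sqrt{Nx}+2x\big)\le e^{-x}\qquad\text{for all }x>0 .
\]
Taking $x=\log(1/\delta)$ shows that $\norm{\vy}\le Y$ with probability at least $1-\delta$. On this event, \eqref{eq:T} makes the right side of~\eqref{eq:inference_bound} at most $\varepsilon$.\qed

\section{Proof of Key Lemmas}\label{app:lemmas}

\subsection{Proof of Proposition~\ref{prop:rates}}\label{app:rates}

We use $\|\Zbar\|\ge\fmax$ and, from Lemma~\ref{lm:lip}, $\sqrt H\fmax\ge\sqrt{\zeta_0}$. All terms in~\eqref{eq:L} are nonnegative, so $L^2\ge2H^2\|\Zbar\|^4\gamma^4/K^2$. (The alternative constant $L$ in the appendix of \citet{yang2024} contains the same term.) Therefore
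\[
\eta_w\le\frac{\gamma^2}{L}\le\frac{K}{H\fmax^2},\qquad
\frac{\eta_w}{\eta_Q}=\gamma^2\ge\frac{128\sqrt2}{\sqrt2-1}\cdot\frac{K^{3/2}\fmax^2\Delta^{(0)}}{\zeta_0^2}\ge\frac{48K\fmax^2\Delta^{(0)}}{\zeta_0^2}.
\]
These are the two conditions in~\eqref{eq:rates}.\qed

\subsection{Proof of Lemma~\ref{lm:ls}}\label{app:ls}

Since $\E[\vlambda\vlambda^\top]=\mI_m$ and the noise is independent of $\vlambda$,
\begin{equation}\label{eq:moments}
\E[y_jy_k]=f(\vv_j)^\top f(\vv_k)+m\tau\,\mathbf 1\{j=k\},\qquad j,k\in[K].
\end{equation}
In particular $\E[\vy\vy^\top]=\Zbar^2$, so the error $e_k=y_k-\inner{\va_k}{\vy}$ satisfies $\E[e_k\vy]=\vzero$. By~\eqref{eq:predict}, $\widehat y_k-y_k=\inner{\mC_k(\mQ)\vw_{:,k}-\va_k}{\vy}-e_k$, and hence
\[
\E\,(\widehat y_k-y_k)^2=\norm{\mB_k(\mQ)\vw_{:,k}-\Zbar\va_k}^2+\E\,e_k^2 .
\]
Summing over $k$ shows that $\LL(\vtheta)$ equals $\frac1{2K}\norm{\mM(\mQ)\vw-\vc}^2$ plus a constant. The first term vanishes at $\mQ=\mQ^{(0)}$ for some $\vw$, because $\mM(\mQ^{(0)})$ has full row rank. So the constant is $\inf\LL$.\qed

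\subsection{Proof of Lemma~\ref{lm:lip}}\label{app:lip}

Let $\vs=\sm(\vx)$. The derivative of the softmax at $\vx$ in the direction $\vu$ has entries $s_i(u_i-\inner{\vs}{\vu})$. Its $\ell_1$ norm is the mean absolute deviation of $\vu$ under the distribution $\vs$. This is at most the standard deviation, which is at most $\norm{\vu}_\infty$. Integrating along a segment and using that the tokens are unit vectors, we get
\[
\norm{\sm(\mV^\top\mQ_h\vv_k)-\sm(\mV^\top\mQ_h'\vv_k)}_1\le\norm{\mV^\top(\mQ_h-\mQ_h')\vv_k}_\infty\le\norm{\mQ_h-\mQ_h'}_F .
\]
Moreover $\|\Zbar\vp\|\le\fmax\norm{\vp}_1$ for every $\vp\in\R^N$. So the $h$-th column of $\mB_k(\mQ)$ has norm at most $\fmax$, and it differs from the $h$-th column of $\mB_k(\mQ')$ by at most $\fmax\norm{\mQ_h-\mQ_h'}_F$. Sum the squares over $h$. Both bounds follow, because the spectral norm of a block-diagonal matrix is at most the largest Frobenius norm of a block. Finally, $\zeta_0\le\|\mM(\mQ^{(0)})\|^2\le H\fmax^2$.\qed

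\end{document}
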